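\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Sharp tail conditions for eventual convexity\\
of mutual information along the heat flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the tails of the initial distribution can prevent mutual information from being eventually convex along the heat flow.
For every initial distribution on $\R^n$ with finite variance, we derive a large-time formula for the second derivative, in which the variance competes with the mass near the sphere of radius $\sqrt{2t\log t}$.
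We deduce that finite variance does not imply eventual convexity, and that the sharp moment condition is the finiteness of $\E[|X_0|^2\sqrt{\log(e+|X_0|)}]$.
For the $k$-th derivative to have eventual sign $(-1)^k$, $k\ge2$, the sharp power of the logarithm is $(k-1)/2$.
Finally, under unit variance and a $p$-th central moment at most $2$, where $2<p\le3$, we show that the worst-case time to convexity has order $n^{(3-p)/(p-2)}$ as $n\to\infty$.
\end{abstract}

\section{Introduction}

The heat flow $X_t=X_0+\sqrt t Z$ adds Gaussian noise of growing variance to a random vector $X_0$.
Along this flow the entropy of $X_t$ is concave in time~\cite{Cos85}, although its higher derivatives need not alternate in sign~\cite{GS26}.
The mutual information $I(X_0;X_t)$ is the excess of this entropy over the entropy of the noise.
At large time it is a small difference of two concave functions, so its curvature is a more delicate matter.

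Wibisono and Jog~\cite{WJ18} began the study of this curvature.
They proved that mutual information is convex at all times if $X_0$ is log-concave.
They also proved that it is eventually convex, that is, convex on some interval $(T,\infty)$, if $X_0$ is bounded or has finite fourth moment and Fisher information.
There are analogous results for the Ornstein--Uhlenbeck flow~\cite{WJOU18} and, under relative log-concavity, for some Fokker--Planck flows~\cite{ZFGW25}.
In the examples of nonconvexity given in~\cite{WJ18,WJOU18}, convexity always sets in after a finite time.

Large time means low signal-to-noise ratio (SNR), and much is known in this regime.
Under finite variance, mutual information is asymptotic to the variance divided by $2t$~\cite{GSV05,WGV11}, which is a convex function of time.
Expansions of higher order hold under further assumptions on the moments~\cite{PV04,GWSV11}, and the full expansion for scalar sub-Gaussian inputs is analyzed in~\cite{Zha26}.
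One might therefore guess that finite variance is enough for eventual convexity.
To our knowledge, it has not been asked whether this is so, or which feature of the tails decides the matter.

In this paper we answer these questions.
Our main result is a large-time formula for the second derivative of mutual information that assumes only finite variance.
The formula depends only on the distribution of the distance from $X_0$ to its mean, and it decides eventual convexity except in a case of equality.
It shows that the guess above fails by a factor $\sqrt{\log|X_0|}$ in the required moment.
In particular, mutual information can switch between convexity and concavity infinitely often, even for a mixture of Gaussians with finite variance and Fisher information.

We then find the sharp moment condition for every higher derivative.
Each additional derivative costs one more factor $\sqrt{\log|X_0|}$.
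Finally, we take up the effect of dimension, a question raised in~\cite{WJ18}.
Together with the variance, the third moment bounds the time to convexity uniformly in the dimension, and no smaller power does.

\section{Background and problem setup}

\subsection{The heat flow}

Let $X_t=X_0+\sqrt tZ$ in $\R^n$, with $Z$ standard Gaussian and independent of $X_0$.
We write $I(t)=I(X_0;X_t)$ and $M_p=\E|X_0-\E X_0|^p$, where $|\cdot|$ is the Euclidean norm.
Throughout we assume
$$0<M_2<\infty,\qquad \E X_0=0.$$
The centering does not affect $I(t)$.
We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\varphi$ and $\gamma$ for the standard Gaussian densities on $\R$ and $\R^n$.

It is convenient to rescale so that the noise is standard:
$$\xi=X_0/\sqrt t,\qquad Y=\xi+Z.$$
Let $\rho$ be the density of $Y$, and let
$$m(y)=\E[\xi\,|\,Y=y],\quad C(y)=\Cov(\xi\,|\,Y=y).$$
Differentiating Bayes' formula gives $C=\nabla m$.
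For $t>1$ we set
$$\tau=\sqrt{2\log t}.$$

\subsection{Derivatives of mutual information}

Let $v(t)=\E|X_0-\E[X_0\,|\,X_t]|^2$ be the minimum mean square error (mmse).
The following facts are known.

\begin{lemma}\label{Lem:Der}
For $t>0$ we have $I'(t)=-v(t)/(2t^2)$ and $v'(t)=\E\|C(Y)\|_{\HS}^2$, and hence
\begin{equation}\label{Eq:Second}
t^3I''(t)=v(t)-\tfrac12\,t\,v'(t).
\end{equation}
Moreover, $v(t)$ increases to $M_2$ as $t\to\infty$.
\end{lemma}

Thus convexity fails exactly when $v$ grows faster than $t^2$.
Since $v$ is bounded, this is rare at large time: the set $\{t\ge1:I''(t)<0\}$ has measure at most $\frac12\log(M_2/v(1))$ with respect to $dt/t$.
The question is whether this set is bounded.

The expression for $v'$ in Lemma~\ref{Lem:Der} is of degree four in $\xi$.
An integration by parts lowers the degree to three.
Let
$$F=|\xi-m(Y)|^2,\qquad G=\langle \xi,Z\rangle/|\xi|,$$
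with $G=Z_1$ when $\xi=0$.
Then $G\sim\N(0,1)$ is independent of $\xi$.

\begin{lemma}\label{Lem:Stein}
For $t>0$,
$$v'(t)=-\tfrac12\,\E[\,|\xi|\,G F\,]\quad\text{and}\quad \E e^{F/16}\le 2^{n/2}.$$
\end{lemma}

\section{Eventual convexity of mutual information}

We now state our results. All proofs are in the Appendix.

\subsection{A criterion when the variance is finite}

For $t>1$, define
$$S(t)=\frac1{4\sqrt t}\,\E\left[|X_0|^3\,
\varphi\left(\frac{|X_0|-\sqrt{2t\log t}}{\sqrt t}\right)\right].$$
This is a weighted mass of the shell of radius $\sqrt{2t\log t}$ and width about $\sqrt t$.
Let $\Lambda=\limsup_{t\to\infty}S(t)\in[0,\infty]$.

\begin{theorem}\label{Thm:Main}
If $X_0$ has finite variance, then as $t\to\infty$,
$$t^3I''(t)=M_2-(1+o(1))\,S(t)+o(1).$$
In particular, $\liminf_{t\to\infty}t^3I''(t)=M_2-\Lambda$.
Mutual information is eventually convex if $\Lambda<M_2$, and it is not eventually convex if $\Lambda>M_2$.
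\end{theorem}

The idea is that the posterior mean acts as a hard threshold.
It is close to $0$ when $|Y|<\tau$, and close to $Y$ when $|Y|>\tau$.
As time passes, the sphere of radius $\tau\sqrt t$ sweeps outward.
Mass that it crosses can no longer be detected, and the mmse rises by the second moment of that mass.

For a single atom of mass $\varepsilon$, a threshold near $\sqrt{2\log(1/\varepsilon)}$ is familiar from the work of Donoho and Johnstone~\cite{DJ94} on sparse estimation.
Here the one threshold $\tau$ serves for every distribution with finite variance, and it is accurate enough to give the derivative of the mmse.

\begin{corollary}\label{Cor:Tail}
If $X_0$ has finite variance, then each of the following conditions implies eventual convexity:
\begin{enumerate}
\item[(a)] $\limsup_{r\to\infty}r^2\sqrt{\log r}\,\Pr(|X_0|>r)<\sqrt{8\pi}\,M_2$.
\item[(b)] On some interval $(r_0,\infty)$, the distribution of $|X_0|$ has a nonincreasing density.
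\end{enumerate}
In every dimension, $\sqrt{8\pi}$ is the largest constant for which (a) is sufficient.
\end{corollary}

\subsection{Eventual signs when a logarithmic moment is finite}

For an integer $k\ge2$, let
$$\psi_k(r)=r^2\,(\log(e+r))^{(k-1)/2}.$$

\begin{theorem}\label{Thm:Moment}
If $\E\psi_k(|X_0|)<\infty$, then
$$\lim_{t\to\infty}(-1)^k\,t^{k+1}I^{(k)}(t)=\frac{k!}{2}\,M_2.$$
In particular, if $\E[|X_0|^2\sqrt{\log(e+|X_0|)}]<\infty$, then mutual information is eventually convex.
\end{theorem}

Thus a single moment of order greater than two gives every derivative the eventual sign that it has for a Gaussian input, after a time that may depend on the order.
By comparison, the standard formulas for the $k$-th derivative in terms of conditional moments have degree $2k$ in $X_0$~\cite{GWSV11,Led16}.

\subsection{Time to convexity in high dimension}

So far the dimension has been fixed.
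Let $T_p(n)$ be the least $T$ such that $I$ is convex on $(T,\infty)$ for every distribution on $\R^n$ with $M_2=1$ and $M_p\le2$.

\begin{theorem}\label{Thm:Dim}
In every dimension, if $M_3<\infty$, then mutual information is convex for $t\ge\frac{25}{4}M_3^2/M_2^2$.
For each $2<p\le3$, there are $c_p,c_p'>0$ such that for all large $n$,
$$c_p\,n^{\frac{3-p}{p-2}}\le T_p(n)\le c_p'\,n^{\frac{3-p}{p-2}}.$$
\end{theorem}

The threshold in~\cite[Theorem~3]{WJ18} is $JM_4/n^2$, where $J$ is the Fisher information of $X_0$.
We have
$$M_3^2/M_2^2\le M_4/M_2\le JM_4/n^2$$
by the Cauchy--Schwarz and Cram\'er--Rao inequalities.
So Theorem~\ref{Thm:Dim} recovers that threshold up to a universal factor, and it needs neither a fourth moment nor a density.

\section{Nonconvexity at arbitrarily large times}

\subsection{Sparse mixtures of point masses}

Let $e\le t_1<t_2<\cdots$ tend to infinity, and set
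$$\tau_j=\sqrt{2\log t_j},\qquad a_j=\tau_j\sqrt{t_j}.$$
Take $w_j>0$ with $\sum_{j\ge1} w_j\le\frac12$, and a unit vector $e_1$.
Let $X_0=\pm a_je_1$ with probability $w_j/(2a_j^2)$ each, and divide the remaining mass equally between $\pm a_0e_1$, for some $a_0\ge0$.
The $j$-th pair then contributes $w_j$ to the variance.

We call this mixture {\em sparse} if $w_{j+1}/w_j\to0$ and, for some $A\ge1$ and all large $j$,
$$a_{j-1}\le t_j^{1/4},\qquad w_j\ge\tau_j^{-A}.$$
Each pair of atoms produces a Gaussian bump in the derivative of the mmse.

\begin{lemma}\label{Lem:Bump}
For a sparse mixture, at $t=t_j(1+2s/\tau_j)$,
$$t\,v'(t)=\tfrac12\,w_j\tau_j\,(\varphi(s)+o(1))$$
as $j\to\infty$, uniformly for $s$ in compact sets.
\end{lemma}

Finite variance only requires $w_j$ to be summable, so the heights $w_j\tau_j$ may tend to infinity.
By~\eqref{Eq:Second}, convexity then fails at every large $t_j$.

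Integrating a bump also shows that $t(M_2-v(t))$ is unbounded, so the mmse has no finite derivative at zero SNR.
The extension of the derivative formula to zero SNR in~\cite[Proposition~9]{GWSV11} therefore needs more than finite variance.
We use that formula only at positive SNR.

\subsection{Sparse mixtures of Gaussians}

A bump has relative width $1/\tau_j$, so each further derivative amplifies it by a factor $\tau_j$.
Smoothing the atoms does not remove this effect, and we obtain the converse of Theorem~\ref{Thm:Moment}.

\begin{theorem}\label{Thm:Sharp}
Let $n\ge1$ and $k\ge2$.
Let $\psi\colon[0,\infty)\to[0,\infty)$ be continuous with $\psi(r)=o(\psi_k(r))$ as $r\to\infty$.
There is a countable mixture of Gaussians on $\R^n$ with finite variance, finite Fisher information, and $\E\psi(|X_0|)<\infty$, for which
$$\liminf_{t\to\infty}\,(-1)^k\,t^{k+1}I^{(k)}(t)=-\infty.$$
\end{theorem}

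For $k=2$, the second derivative changes sign infinitely often, by the observation following Lemma~\ref{Lem:Der}.

\section{Discussion and future work}

Under finite variance, the obstruction to eventual convexity is the concentration of mass on thin, distant shells.
By Corollary~\ref{Cor:Tail}(b), a slowly decaying tail alone is not an obstruction.

Three questions remain open.
First, Theorem~\ref{Thm:Main} does not decide the case $\Lambda=M_2$.
Second, for $k\ge3$ we have the sharp moment condition, but no criterion for an individual distribution.
Third, our arguments do not cover infinite variance, where we expect the threshold $\tau$ to depend on the tail.

\appendix

\subsection{Proof of Lemma~\ref{Lem:Der}}

The first identity is the I-MMSE relation~\cite{GSV05}.
For the second, see~\cite{GWSV11} and~\cite[Lemmas~3 and~12]{WJ18}.
For the limit, write
\begin{equation}\label{Eq:Bayes}
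\E[X_0\,|\,Y=y]=\frac{\E[X_0\ell_y]}{\E\ell_y},\qquad
\ell_y=e^{\langle\xi,y\rangle-|\xi|^2/2}.
\end{equation}
Since $\ell_y\le e^{|y|^2/2}$, dominated convergence shows that this ratio tends to $0$ as $t\to\infty$, locally uniformly in $y$.
Hence $\E[X_0\,|\,Y]\to0$ almost surely, and Fatou's lemma gives $\liminf v\ge M_2$.
We also have $v\le M_2$.
\hfill$\square$

\subsection{Proof of Lemma~\ref{Lem:Stein}}

Since $\xi-m(Y)=\E[Z\,|\,Y]-Z$, we have $F\le2|Z|^2+2|\E[Z\,|\,Y]|^2$.
The Cauchy--Schwarz and Jensen inequalities give
$$\E e^{F/16}\le\E e^{|Z|^2/4}=2^{n/2}.$$
So $F$ and $\|C(Y)\|_{\HS}\le\E[F\,|\,Y]$ have all moments, and we may integrate by parts in $Z$ conditionally on $\xi$:
$$\E[\langle\xi,Z\rangle F]=-2\,\E\langle\xi-m(Y),C(Y)\xi\rangle.$$
As $\E[\xi(\xi-m(Y))^\top|\,Y]=C(Y)$, the right side equals $-2\E\|C(Y)\|_{\HS}^2=-2v'(t)$.
\hfill$\square$

\subsection{Proof of Theorem~\ref{Thm:Main}}

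Put $u=|\xi|-\tau$, so that
\begin{equation}\label{Eq:S}
S(t)=\tfrac t4\,\E[|\xi|^3\varphi(u)]=\tfrac14\,\E[|X_0|^2\,|\xi|\,\varphi(u)].
\end{equation}
The theorem follows from Lemma~\ref{Lem:Der} and the next estimate.
Its constants may depend on $A$, on $n$, and on the distribution of $X_0$.

\begin{lemma}\label{Lem:Key}
For every $A\ge1$, as $t\to\infty$,
\begin{multline*}
\tfrac12tv'(t)=(1+O(\tau^{-1/4}))\,S(t)\\
+O\big(\E[|X_0|^2;\,|X_0|\ge\sqrt t\,]\big)+O(\tau^{-A}).
\end{multline*}
\end{lemma}

\begin{proof}
We take $t$ large, and call a quantity {\em negligible} if it is $O(\tau^{-A}/t)$.
Set
$$\delta=\tau^{-1/2},\qquad\kappa=\tau^{1/4},\qquad R=\tau^{A+3}.$$
We compare $F$ with $F_0=|\xi|^2\one\{u+G\le0\}$.
Since $\E[G\one\{G\le-u\}\,|\,\xi]=-\varphi(u)$, we have $-\frac12\E[|\xi|GF_0]=2S(t)/t$.
By Lemma~\ref{Lem:Stein},
\begin{equation}\label{Eq:Compare}
|v'(t)-2S(t)/t|\le\tfrac12\,\E[\,|\xi|\,|G|\,|F-F_0|\,].
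\end{equation}

{\em Step 1: Removing exceptional events.}
We show that the complement of
$$\mathcal G=\{R^{-1}\le|\xi|\le R,\ |Z|\le\kappa,\ \rho(Y)\ge R^{-n-2}/t\}$$
contributes negligibly to~\eqref{Eq:Compare}.
(Discarding the region of low density is a standard device in empirical Bayes theory; see~\cite{JZ09}.)

The integrand is at most $|\xi|\Delta$, where $\Delta=|Z|(F+F_0)$.
Note that $F_0\le(\tau+|Z|)^2$ and $\E[F+F_0]\le2M_2/t$.
Let $\mathcal E=\{|Z|\le10\tau,\ F\le100\tau^2\}$.
The exponential moments of $F$ and $|Z|^2$ give $\Pr(\mathcal E^c)=O(t^{-12})$, so
$$\E[|\xi|\Delta;\mathcal E^c]\le\|\xi\|_2\|\Delta\|_4\Pr(\mathcal E^c)^{1/4}=O(\tau^2t^{-3}).$$
On $\mathcal E$ we have $\Delta=O(\tau^3)$.
The following four parts of $\mathcal E$ cover $\mathcal E\setminus\mathcal G$.
\begin{enumerate}
\item The part with $|\xi|<1/R$ contributes at most $20\tau M_2/(Rt)$.
\item On the part with $|\xi|>R$ we have $|\xi|\le|\xi|^2/R$, so it contributes $O(\tau^3/(Rt))$.
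\item On the part with $|\xi|\ge1/R$ and $|Z|>\kappa$ we have $|\xi|\le R|\xi|^2$.
By independence it contributes $O(\tau^3Re^{-\sqrt\tau/4}/t)$.
\item On the part with $|\xi|\le R$, $|Z|\le\kappa$ and $\rho(Y)<R^{-n-2}/t$ we have $|Y|\le2R$.
Integrating $\rho$ over this ball bounds its probability by $O(R^{-2}/t)$, so it contributes $O(\tau^3/(Rt))$.
\end{enumerate}
All these bounds are negligible.

{\em Step 2: The posterior mean.}
We claim:
\begin{enumerate}
\item[(a)] $|m(y)|\le2|y|+1$ for all $y$.
\item[(b)] $|m(y)|\le e^{-\sqrt\tau/2}$ if $|y|\le\tau-\delta$.
\item[(c)] $|m(y)-y|\le2\kappa$ if $|y|\ge\tau+\delta$ and $\rho(y)\ge R^{-n-2}/t$.
\end{enumerate}
In~\eqref{Eq:Bayes}, Jensen's inequality gives $\E\ell_y\ge e^{-M_2/(2t)}\ge\frac12$.
Since $\ell_y\le1$ when $|\xi|>2|y|$, we get $|m(y)|\le2|y|+2\E|\xi|$, which proves (a).

Let $|y|\le\tau-\delta$.
If $|\xi|\le1/\tau$, then $\ell_y\le e$.
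Otherwise $|\xi|\le\tau|\xi|^2$, and we use $\ell_y\le e^{|y|^2/2}\le2te^{-\sqrt\tau}$.
Hence
$$|m(y)|\le2e\sqrt{M_2/t}+4\tau M_2e^{-\sqrt\tau},$$
which proves (b).

For (c), let $q(r)=re^{-r^2/2}$, which decreases on $[1,\infty)$.
By Bayes' formula,
$$|m(y)-y|\le\kappa+\frac{\E[q(|\xi-y|);\,|\xi-y|>\kappa]}{\rho(y)}.$$
Splitting according to whether $|\xi|\le\delta/2$, and using Chebyshev's inequality, we bound the numerator by
$$q(\tau+\delta/2)+q(\kappa)\frac{4M_2}{\delta^2t}=O\big(\tau^2e^{-\sqrt\tau/2}/t\big).$$
This is $o(R^{-n-2}/t)$, which proves (c).

{\em Step 3: Comparison on $\mathcal G$.}
We have $|Y|^2=(|\xi|+G)^2+|Z|^2-G^2$.
On $\mathcal G$, if $|\xi|\ge\tau/2$, this gives
$$0\le|Y|-\tau-(u+G)\le\frac{\kappa^2}{\tau-2\kappa}\le2\delta.$$
If instead $|\xi|<\tau/2$, then $u+G\le-3\delta$ and $|Y|\le\tau-\delta$.
We split $\mathcal G$ into three parts.
\begin{enumerate}
\item If $u+G\le-3\delta$, then $F_0=|\xi|^2$ and (b) applies, so $|F-F_0|\le3Re^{-\sqrt\tau/2}$.
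Since $|\xi||G|\le\kappa R|\xi|^2$, the contribution is negligible.
\item If $u+G\ge3\delta$, then $|\xi|\ge\tau/2$, $F_0=0$, and (c) gives $F\le9\kappa^2$.
The integrand is at most $9\kappa^3|\xi|\le|\xi|^2$, so the contribution is at most $\E[|\xi|^2;|\xi|\ge1]$.
\item If $|u+G|<3\delta$, then $|u|\le2\kappa$, and (a) gives $F+F_0=O(|\xi|^2)$.
For such $u$,
$$\Pr(|u+G|<3\delta\,|\,\xi)\le6\delta e^{6\kappa\delta}\varphi(u).$$
The contribution is $O(\kappa\delta)\,\E[|\xi|^3\varphi(u)]$, which is $O(\tau^{-1/4})S(t)/t$.
\end{enumerate}
Multiplying~\eqref{Eq:Compare} by $t/2$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{Lem:Bump}}

At the given times, $\tau=\tau_j+o(1)$ and $a_j/\sqrt t=\tau_j-s+o(1)$.
So the $j$-th pair contributes $\frac14w_j\tau_j(\varphi(s)+o(1))$ to~\eqref{Eq:S}.
The earlier pairs contribute at most $M_2a_{j-1}/\sqrt t=O(t_j^{-1/4})$.
Since
$$|\xi|\varphi(u)\le(\tau+|u|)\varphi(u)\le\tau+1,$$
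the later pairs contribute at most $(\tau+1)\sum_{i>j}w_i$.
Both bounds are $o(w_j\tau_j)$.
The two additive errors in Lemma~\ref{Lem:Key} are $O(w_j)$, and the claim follows.
\hfill$\square$

\subsection{Proof of Corollary~\ref{Cor:Tail}}

Let $\lambda$ be the upper limit in (a).
The event $|u|>\sqrt\tau$ contributes at most
$$M_2\sup_{|u|>\sqrt\tau}(\tau+|u|)\varphi(u)=o(1)$$
to~\eqref{Eq:S}.
With $r=\sqrt t(\tau-2\sqrt\tau)$, the rest is at most
$$\tfrac t4(\tau+\sqrt\tau)^3\varphi(0)\Pr(|X_0|>r).$$
Since $r^2\sqrt{\log r}\sim t\tau^3/2$, we get $\Lambda\le\lambda/\sqrt{8\pi}<M_2$.

In (b), the density $f$ satisfies $r^3f(r)\le8\int_{r/2}^r s^2f(s)\,ds\to0$.
For any $r_1>r_0$ we have $4S(t)\le r_1^3/\sqrt t+\sup_{r>r_1}r^3f(r)$, so $\Lambda=0$.

For sharpness, fix $\lambda>\sqrt{8\pi}$ and let $w_j=\lambda/\sqrt{\log a_j}$.
Let $t_j$ grow fast enough that this defines a sparse mixture, and choose $a_0$ so that $M_2=1$.
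For $a_{j-1}\le r<a_j$ we have $\Pr(|X_0|>r)\sim w_j/a_j^2$, so the upper limit in (a) equals $\lambda$.
Since $w_j\tau_j\to2\lambda$, Lemma~\ref{Lem:Bump} and~\eqref{Eq:Second} give $t_j^3I''(t_j)\to1-\lambda/\sqrt{8\pi}<0$.
\hfill$\square$

\subsection{Proof of Theorem~\ref{Thm:Moment}}

We first show that each derivative of the mmse costs only one power of $|\xi|$, and that $|\xi|$ may be truncated.

\begin{lemma}\label{Lem:High}
The function $v$ is smooth on $(0,\infty)$.
For $j\ge1$, $R\ge1$ and $\omega=\min\{|\xi|,R\}$,
$$\Big|\Big(t\frac d{dt}\Big)^jv(t)\Big|\le c\,t\,\Big(\E[\omega^3+\omega^{j+2}]+e^{-R^2/16}\Big),$$
where $c$ depends only on $n$ and $j$.
\end{lemma}

\begin{proof}
We differentiate along a vector field that holds small observations fixed and dilates large observations together with the signal.
Fix a smooth $\eta\colon\R^n\to[0,1]$ that equals $0$ for $|y|\le1$ and $1$ for $|y|\ge2$.
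Let $g(y)=\eta(y/R)\,y$.
In the variables $(\theta,x,y)$, set $t=e^{-2\theta}$, $\xi=e^\theta x$, $z=y-\xi$, and
\begin{align*}
D&=\partial_\theta+\langle g,\nabla_y\rangle,& V&=\xi-g(y),\\
Q&=\langle z,V\rangle+\dv g,& W&=\sqrt t\,V.
\end{align*}
We bound all terms by powers of
$$U=(1+|z|)\,\big(|V|+R\,\one\{|y|\ge R\}\big).$$

{\em Step 1: Pointwise bounds.}
With $b=g-(\nabla g)g$, we have
$$Dz=-V,\qquad DV=V+b,\qquad DW=\sqrt t\,b.$$
Both $b/R$ and $\dv g$ are fixed smooth functions of $y/R$ that vanish for $|y|\le R$ and are constant for $|y|\ge2R$.
The operator $D$ preserves this class.
Hence $|D^ib|+|D^i\dv g|\le cR\,\one\{|y|\ge R\}$ for $0\le i\le j$.
By the product rule, for $1\le i\le j$,
\begin{equation}\label{Eq:Point}
\begin{aligned}
|W|&\le\sqrt t\,U,& |D^iW|&\le c\sqrt t\,U^2,\\
|Q|&\le cU,& |D^iQ|&\le c(U+U^2).
\end{aligned}
\end{equation}
For $D^iW$ we used that $U\ge R\ge1$ when $|y|\ge R$.

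We always have $|V|\le2R+|z|$.
If $|\xi|<R/2$ and $|z|\le R/2$, then $|y|<R$ and $V=\xi$.
Together these give
$$U\le7(1+|z|)\big(\omega+|z|\one\{|z|>R/2\}\big).$$
Evaluating at $(x,y)=(X_0,Y)$, and using the independence of $\xi$ and $Z$, we obtain
\begin{equation}\label{Eq:U}
\E U^d\le c\,\big(\E\omega^d+e^{-R^2/16}\big),\quad 1\le d\le j+2.
\end{equation}

{\em Step 2: Differentiation rules.}
Write $\overline f$ for the conditional expectation of $f(\theta,X_0,y)$ given $Y=y$.
Here $f$ is any polynomial in the coordinates of the $D^iW$ and the $D^iQ$.
Since $(D+\dv g)\gamma(z)=Q\gamma(z)$, differentiation under the Gaussian kernel gives
$$(D+\dv g)(\rho\overline f)=\rho\,\overline{Df+Qf}.$$
Comparing with the case $f=1$, we find
\begin{equation}\label{Eq:Rule1}
D\overline f=\overline{Df}+\overline{Qf}-\overline Q\cdot\overline f.
\end{equation}
If $P$ is a product of such conditional expectations, then
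$\partial_\theta(\rho P)+\dv(\rho Pg)=\rho(DP+\overline QP)$.
Integrating in $y$ yields
\begin{equation}\label{Eq:Rule2}
\frac d{d\theta}\E P=\E[DP+\overline QP].
\end{equation}
To justify this, multiply by $\chi_N(y)=1-\eta(y/N)$, integrate over $y$ and a compact interval of $\theta$, and let $N\to\infty$.
Dominated convergence applies for two reasons.
First, $|\langle g,\nabla\chi_N\rangle|\le c\,\one\{|y|\ge N\}$.
Second, each $f$ is bounded by a polynomial in $|z|$, locally uniformly in $\theta$.
Thus $\E P$ is locally absolutely continuous.
Its derivative is a sum of terms of the same form, so it is smooth.

{\em Step 3: Counting degrees.}
Since $W$ differs from $X_0$ by a function of $Y$,
$$v=\E\big[\,\overline{|W|^2}-|\overline W|^2\,\big].$$
Apply~\eqref{Eq:Rule1} and~\eqref{Eq:Rule2} $j$ times.
The result is a linear combination, with coefficients depending only on $n$ and $j$, of expectations of products of conditional expectations.
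The factors under the bars in one such product are one coordinate of $D^{i_1}W$, one coordinate of $D^{i_2}W$, and $D^{l_1}Q,\dots,D^{l_r}Q$, where $r\ge0$ and
$$i_1+i_2+(l_1+1)+\dots+(l_r+1)=j.$$
By~\eqref{Eq:Point}, the product is at most $ct$ times a sum of terms $\prod_s\overline{U^{d_s}}$ whose total degree $d=\sum_sd_s$ lies between $3$ and $j+2$.
By H\"older's and Jensen's inequalities, such a term has expectation at most $\E U^d$.
The lemma follows from~\eqref{Eq:U} and $\frac d{d\theta}=-2t\frac d{dt}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Moment}]
At each large $t$, apply Lemma~\ref{Lem:High} with $R=4\tau$, so that $te^{-R^2/16}=1/t$.
If $\omega>1$, then $t<|X_0|^2$, and so $\omega\le8\sqrt{\log|X_0|}$.
Hence, for $3\le d\le k+1$,
$$t\omega^d\le|X_0|^2\omega^{d-2}\le8^{k-1}\psi_k(|X_0|).$$
Since $\omega\to0$ pointwise, dominated convergence gives $t\,\E\omega^d\to0$.
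Therefore $t^jv^{(j)}(t)\to0$ for $1\le j\le k-1$.
Differentiating $I'=-v/(2t^2)$ a further $k-1$ times, and using $v\to M_2$, gives the result.
\end{proof}

\subsection{Proof of Theorem~\ref{Thm:Dim}}

{\em The third moment.}
Since $\E[\xi\xi^\top|\,Y]\succeq C(Y)$, integration by parts and H\"older's inequality give
\begin{align*}
v'(t)&\le\E\langle\xi,C(Y)\xi\rangle=\E[\,|\xi|G\,\langle\xi,m(Y)\rangle]\\
&\le\|\xi\|_3^2\,\|G\|_{3/2}\,\|m(Y)\|_3\le M_3\,t^{-3/2}.
\end{align*}
Integrating from $t$ to $\infty$ gives $v(t)\ge M_2-2M_3/\sqrt t$.
By~\eqref{Eq:Second}, $t^3I''(t)\ge M_2-\frac52M_3/\sqrt t$, which proves the first claim.

{\em The upper bound.}
Here $c$ depends only on $p$.
Let $t\ge1$ and $L^2=16(n+8\log t)$.
Lemma~\ref{Lem:Stein} and its proof give $\Pr(F>L^2)\le e^{-n/2}t^{-8}$ and $\|F\|_4\le cn$.
By H\"older's inequality,
$$\E[|\xi||G|F;\,F>L^2]\le c\,t^{-1/2}\,ne^{-n/8}t^{-2}\le c\,t^{-5/2}.$$
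When $F\le L^2$ we have $F\le L^{3-p}|\xi-m(Y)|^{p-1}$.
Since $\|\xi-m(Y)\|_p\le2\|\xi\|_p$, H\"older's inequality also gives
$$\E[|\xi||G|F;\,F\le L^2]\le c\,L^{3-p}\,\E|\xi|^p.$$
By Lemma~\ref{Lem:Stein}, $v'(t)\le c(n+\log t)^{(3-p)/2}t^{-p/2}$.
We integrate from $t$ to $\infty$, using $n+\log(st)\le(n+\log t)(1+\log s)$ for $s\ge1$, and obtain
$$t^3I''(t)\ge1-c\,(n+\log t)^{(3-p)/2}\,t^{-(p-2)/2}.$$
This is positive for $t\ge c_p'n^{(3-p)/(p-2)}$.

{\em The lower bound.}
We replace a rare atom by a rare codeword.
The mmse of a random code is known to have a phase transition~\cite{MGS10}, and we bound its width by the usual random coding argument.

Let $d=n-1$ be large.
Let $I_\pm(t)$ be the mutual information for the uniform distribution on $\{\pm1\}$.
By Lemma~\ref{Lem:Der}, there is $c_0>0$ with $I_\pm(1+\delta)\le I_\pm(1)-c_0\delta$ for $0\le\delta\le1$.
Set $\mu=dI_\pm(1)$ and $N=\lceil e^\mu\rceil$.

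Draw codewords $W_1,\dots,W_N$ independently and uniformly from $\{\pm1\}^d$.
Let $\imath(w;y)$ be the information density of the pair $(W_1,W_1+Z)$, and put $\imath_i=\imath(W_i;W_1+Z)$.
Averaged over the code, the mutual information of a uniform codeword at time $1$ is
\begin{align*}
\E\Big[\imath_1-\log\frac1N\sum_ie^{\imath_i}\Big]
&\ge\E[\imath_1-\log(1+e^{\imath_1}/N)]\\
&\ge\E\min\{\imath_1,\mu\}-\log2\\
&\ge\mu-c_1\sqrt d,
\end{align*}
with $c_1$ universal.
The first inequality is Jensen's, since $\E[e^{\imath_i}\,|\,W_1,Z]=1$ for $i\ne1$.
The last holds because $\imath_1$ has mean $\mu$ and variance $O(d)$.

Fix a code that attains this bound.
Let $W$ be a uniform codeword, with mutual information $I_W(t)$.
We have $I_W\le\log N\le\mu+1$.
We also have $I_W\le dI_\pm$, because the channel is memoryless and the uniform input on $\{\pm1\}$ is optimal by symmetry and concavity.
With $B=(2c_1+3)/c_0$ and $\delta=B/\sqrt d\le\frac12$, it follows that
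$$I_W(1-\delta)-2I_W(1)+I_W(1+\delta)\le-2\sqrt d.$$

For a constant $\alpha>0$, set
$$T=\alpha\,d^{(3-p)/(p-2)},\qquad\varepsilon=16B^2/(Td^{3/2}).$$
Let $X'=\sqrt T\,W$ with probability $\varepsilon$, and $X'=0$ otherwise.
Then $\E|X'|^p=16B^2\alpha^{(p-2)/2}$, and we fix $\alpha=\alpha(p)$ so that $\|X'\|_p\le0.01$.
The chain rule, applied to the indicator of $X'\ne0$, gives
$$0\le I_{X'}(t)-\varepsilon I_W(t/T)\le\varepsilon\log(e/\varepsilon)=O(\varepsilon\log d).$$
So for large $d$, the second difference of $I_{X'}$ at $T$ with step $T\delta$ is at most $-\varepsilon\sqrt d$.
Hence $I_{X'}''(t)\le-16/T^3$ at some $t\ge T/2$, and there $t^3I_{X'}''(t)\le-2$.

Finally, form $X_0\in\R^n$ by appending to $X'-\E X'$ an independent centered Gaussian coordinate, with variance chosen so that $M_2=1$.
Then $\|X_0\|_p\le0.02+\|G\|_3<2^{1/3}$, so $M_p\le2$.
Mutual information is additive over the two independent blocks, and by~\eqref{Eq:Second} the new coordinate adds at most $1$ to $t^3I''(t)$.
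Thus $I''(t)<0$, and $T_p(n)\ge T/2$.
\hfill$\square$

\subsection{Proof of Theorem~\ref{Thm:Sharp}}

Take $a_0=0$ and $w_j=j\,\tau_j^{1-k}$.
Let $Z'$ be another independent standard Gaussian.
The hypothesis on $\psi$ implies $\E\psi(|ae_1+Z'|)=o(\psi_k(a))$ as $a\to\infty$.
Also, $\psi_k(a_j)$ is at most a constant times $a_j^2\tau_j^{k-1}$.
We can therefore let $t_j$ grow fast enough that $X_0$ is a sparse mixture and
$$w_ja_j^{-2}\,\E\psi(|a_je_1+Z'|)\le2^{-j}\quad\text{for all }j\ge1.$$
Then $X_0+Z'$ is a mixture of Gaussians with finite variance, finite $\psi$-moment, and Fisher information at most $n$.
Its mutual information at time $t$ is
$$I(t+1)+\tfrac n2\log(1+1/t),$$
where $I$ refers to $X_0$.
The last term has $k$-th derivative $O(t^{-k-1})$, so it suffices to prove the claim for $I$.

Let $l=k-2$, and fix $s_0$ large enough that
$$\beta=\sum_{i=0}^{l}(-1)^i\binom li\varphi(s_0+i)>0.$$
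Set $f_j(t)=I''(t)-v(t_j)t^{-3}$ and $h_j=2t_j/\tau_j$.
For $t=t_j+sh_j$ with $s$ bounded, integrating Lemma~\ref{Lem:Bump} gives $v(t)-v(t_j)=O(w_j)$.
By~\eqref{Eq:Second} and Lemma~\ref{Lem:Bump},
$$f_j(t_j+sh_j)=-\tfrac14w_j\tau_j\,t_j^{-3}(\varphi(s)+o(1)).$$
The function $f_j$ is smooth by Lemma~\ref{Lem:High}.
The mean value theorem for finite differences provides $t_j'\sim t_j$ with
$$(-h_j)^lf_j^{(l)}(t_j')=\sum_{i=0}^l(-1)^i\binom lif_j\big(t_j+(s_0+i)h_j\big).$$
Since $w_j\tau_j^{k-1}=j$, this says
$$(-1)^kf_j^{(l)}(t_j')=-2^{-k}\,j\,(\beta+o(1))\,t_j^{-k-1}.$$
Finally, $I^{(k)}(t)-f_j^{(l)}(t)=O(t^{-k-1})$ uniformly in $j$.
Hence $(-1)^k(t_j')^{k+1}I^{(k)}(t_j')\to-\infty$.
\hfill$\square$

\end{document}
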